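# On the Fast Matrix Fisher Attitude Filter: Global Exponential Convergence under Persistent Excitation, and Forgetting under Arbitrary Noise for Isotropic Process Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the closed-form attitude filter with matrix Fisher distributions (MFDs) of Wang, Gui and Zhong. That filter is known to be almost globally asymptotically stable when the data are exact and an isotropically weighted attitude measurement arrives at every step. Two stronger properties are proved for the unmodified filter.

First, for bounded gains with a uniformly positive process gain, persistent excitation is necessary and sufficient for uniform exponential convergence from every initial condition. The measurement gains may be anisotropic, singular or intermittent, and noise of any size enters the error bound linearly.

Second, for isotropic process gains $Q_k=\sigma_kI_3$, the filter contracts Hilbert's projective metric for every data sequence. After $k$ steps, the posteriors from any two initializations are within distance $4/(\sigma_1+\dots+\sigma_k)$, and this bound is sharp. With bounded, persistently exciting gains, the forgetting is exponential under Gaussian noise of any variance. It is exponential under arbitrary measurement errors if, in addition, the eigenvalues of the measurement gain satisfy the triangle inequality. Forgetting for all data fails for every constant anisotropic process gain, although exponential forgetting persists under persistent excitation and small noise.

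## I. Introduction

An attitude filter is often started with little knowledge of the orientation, and afterwards it sees only noisy data. Two stability questions therefore arise. One is whether the estimate approaches the true attitude. The other is whether the output, including its reported uncertainty, eventually stops depending on the initialization.

For deterministic observers the first question is well studied. Complementary filters are almost globally stable with fixed references [2], with persistently exciting references [3], and with suitable scalar measurements [4]. Hybrid and embedded designs achieve global exponential stability [5], [6], and intermittent measurements are treated in [7]. These designs do not propagate a probability distribution on $SO(3)$.

The invariant extended Kalman filter [8] and the recent Riccati observer in [9] have local stability guarantees. Quadratic costs on quaternions permit global updates, as in REQUEST [10] and in the minimum energy observer of van Goor and Mahony [11]. REQUEST with a fixed fading factor is a linear recursion and forgets its initialization by construction, but its gain does not adapt to the uncertainty.

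Bayesian filters with MFDs [12] describe uncertainty globally, and their conjugate structure has recently been extended to $SE_n(3)$ [13]. Wang, Gui and Zhong [1] obtained a closed-form MFD filter and proved the two results closest to this paper:

- With exact data and isotropic measurement gains $N_k^m=n_kI_3$, bounded above and away from zero, the filter is almost globally asymptotically stable [1, Theorem V.1].
- With exact data, single-axis motion and an initial error below $90^\circ$, it converges exponentially [1, Theorem V.3].

For the exact Bayesian filter, the second question is classically answered by contraction in Hilbert's projective metric [14]–[16]. Those arguments use the linearity and positivity of the exact prediction step. The prediction step of [1] is a nonlinear approximation, so they do not apply to it. We know of no earlier forgetting theorem for this filter.

This paper addresses both questions. Section III writes the filter as a recursion on $4\times4$ symmetric matrices and proves two properties of its propagation step.

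Section IV strengthens [1, Theorem V.1]. The exceptional initial conditions are removed, the convergence becomes exponential, and noise is allowed. The isotropy of the measurement gain is replaced by an excitation condition that is also necessary for uniform convergence.

Section V contains the main result, Theorem V.1. For isotropic process gains, any two solutions driven by the same data merge at an explicit rate, even if the data are consistent with no motion. Conditions for exponential forgetting, the exact noise-free rate and the role of isotropy are then established. Section VI concludes.

## II. Preliminaries

### A. Notations and Some Facts

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $x^\wedge y=x\times y$. The eigenvalues of a symmetric matrix $X$ are $\lambda_1(X)\le\lambda_2(X)\le\cdots$. Its oscillation $\operatorname{osc}X=\lambda_{\max}(X)-\lambda_{\min}(X)$ is a seminorm that vanishes exactly on multiples of $I$. For a symmetric $3\times3$ matrix $N$, put $\bar N=\operatorname{tr}(N)I_3-N$, which determines $N$.

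A unit quaternion $q=(a,v)\in\mathbb R^4$, with $v=\operatorname{vec}q$, represents $\mathcal R(q)=I_3+2av^\wedge+2(v^\wedge)^2$. Errors are measured by the bi-invariant metric
$$\rho(R,R')=\frac{\|R-R'\|_F}{2\sqrt2}\in[0,1],$$
which is the sine of half the rotation angle. In quaternions, $\rho(p,q)=|\operatorname{vec}(pq^{-1})|=\sqrt{1-(p^\top q)^2}$. If $p^\top q\ge0$, then $|p-q|\le\sqrt2\,\rho(p,q)$.

For $\sigma\ge0$ and $X\succeq0$, define $f_\sigma(X)=X(I+\sigma X)^{-1}$. On scalars, $f_\sigma$ is increasing, concave and subadditive. Also $f_\sigma\circ f_{\sigma'}=f_{\sigma+\sigma'}$, $f_\sigma(X)\preceq X$ and $\sigma f_\sigma(X)\preceq I$. Since $\sigma f_\sigma(X)=I-(I+\sigma X)^{-1}$, the map $f_\sigma$ preserves the order $\preceq$. Together with scalar subadditivity, this gives, for $X,X'\succeq0$ and $t\ge0$,
$$X\preceq X'+tI\quad\Longrightarrow\quad f_\sigma(X)\preceq f_\sigma(X')+f_\sigma(t)I.\tag{1}$$

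### B. Distributions on SO(3)

The MFD with parameter $F\in\mathbb R^{3\times3}$ has density $p(R;F)\propto\exp\operatorname{tr}(F^\top R)$. Every $F$ has a proper polar decomposition $F=N\hat R$, with $\hat R\in SO(3)$, $N=N^\top$ and $\bar N\succeq0$. The eigenvalues $s_1\ge s_2\ge|s_3|$ of $N$ are the proper singular values of $F$, and $\hat R$ is a mode [12]. Define
$$g(F)=s_2+s_3=\lambda_{\min}(\bar N),\qquad d(F,F')=(s_1+s_2)(F-F').$$
Thus $g$ is the least concentration about any axis, and $d$ is the distance in the Ky Fan 2-norm. The decomposition is unique when $g(F)>0$. When $g(F)=0$, the results below hold for every choice.

### C. System Model and Filter

Let $R_k$ be the true attitude, and let $\Omega_k=\exp((h\tilde\omega_k)^\wedge)$ be the increment measured by the gyros. The filter has a process gain $Q_k\succ0$. It receives an attitude measurement $\hat R_k^m$ with a symmetric gain $N_k^m$ satisfying $\bar N_k^m\succeq0$. Starting from $F_0=N_0\hat R_0$, the right-invariant filter [1, Algorithm 1] is
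$$\begin{aligned}
\hat R_{k|k-1}&=\hat R_{k-1}\Omega_k,\qquad B_k=\hat R_{k-1}Q_k\hat R_{k-1}^\top,\\
\bar N_{k|k-1}&=\bar N_{k-1}-\bar N_{k-1}(B_k^{-1}+\bar N_{k-1})^{-1}\bar N_{k-1},\\
F_k&=N_{k|k-1}\hat R_{k|k-1}+Y_k,\qquad Y_k=N_k^m\hat R_k^m,
\end{aligned}\tag{2}$$
followed by the proper polar decomposition $F_k=N_k\hat R_k$. We call $(\Omega_k,Y_k)$ the data.

A step without a measurement has $N_k^m=0$, and we then set $\hat R_k^m=R_k$. A measurement $\tilde b$ of a single unit reference $r$, with $|\tilde b|=1$, corresponds to $N_k^m=rr^\top$ and any rotation $\hat R_k^m$ taking $\tilde b$ to $r$.

The left-invariant filter [1, Algorithm 2] takes the form (2) when its concentration matrices are expressed in the inertial frame. Its gains become $\Omega_kQ_k\Omega_k^\top$ and $\hat R_k^mN_k^m(\hat R_k^m)^\top$, and all results apply to it with these substitutions.

Write $g_k=g(F_k)$. The estimation error and the noise levels are
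$$e_k=\rho(R_k,\hat R_k),\quad\eta_k=\rho(R_k,R_{k-1}\Omega_k),\quad\nu_k=\rho(R_k,\hat R_k^m),\quad\epsilon_k=\eta_k+\nu_k.\tag{3}$$
For the gyro model $R_k=R_{k-1}\exp((h\tilde\omega_k+w_k)^\wedge)$ of [1], one has $\eta_k\le|w_k|/2$. The data are *exact* if all $\epsilon_k$ vanish. The following assumptions are used only where stated, and their constants are positive.

**Assumption 1 (bounded gains).** For all $k$, $\alpha_1I_3\preceq Q_k\preceq\alpha_2I_3$ and $\bar N_k^m\preceq\beta_2I_3$.

**Assumption 2 (persistent excitation).** There is an integer $L$ such that $\sum_{j=l+1}^{l+L}\bar N_j^m\succeq\beta_1I_3$ for all $l\ge0$.

The hypotheses of [1, Theorem V.1] imply both assumptions with $L=1$.

## III. Filtering Mechanism in Quaternion Form

### A. The filter as a recursion on symmetric matrices

Let $K(F)$ be Davenport's matrix: the symmetric $4\times4$ matrix, linear in $F$, with $q^\top K(F)q=\operatorname{tr}(F^\top\mathcal R(q))$ for unit $q$. Put
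$$A(F)=\tfrac12\big(\lambda_{\max}(K(F))I_4-K(F)\big).$$
This is the classical correspondence between MFDs and Bingham distributions [17]. The next lemma records what is needed from it.

**Lemma III.1.** *Let $F=N\hat R$ and $F'=N'\hat R'$ be proper polar decompositions, with $\hat R=\mathcal R(\hat q)$. Then*
$$q^\top A(F)q=v^\top\bar Nv,\qquad v=\operatorname{vec}(q\hat q^{-1}),\tag{4}$$
*and $A(F)$ has eigenvalues $0,\ s_2+s_3,\ s_1+s_3,\ s_1+s_2$. The map $A$ is a bijection onto the singular positive semidefinite $4\times4$ matrices. Moreover,*
$$d(F,F')=\operatorname{osc}\big(A(F)-A(F')\big),\tag{5}$$
$$|g(F)-g(F')|\le d(F,F'),\qquad\big(g(F)+g(F')\big)\rho(\hat R,\hat R')\le d(F,F').\tag{6}$$

*Proof.* We have $\operatorname{tr}(F^\top\mathcal R(q))=\operatorname{tr}(N\mathcal R(q\hat q^{-1}))=\operatorname{tr}N-2v^\top\bar Nv$. This gives (4). The eigenvalues follow because $q\mapsto q\hat q^{-1}$ is orthogonal.

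Modulo multiples of $I_4$, the map $A$ is linear, which gives (5). It is therefore a linear injection into the nine-dimensional space of symmetric matrices modulo $I_4$, and hence a bijection. Each class contains exactly one singular positive semidefinite matrix.

The first bound in (6) follows from Weyl's inequalities. For the second, let $H=A(F)-A(F')$ and $\rho=\rho(\hat q,\hat q')$. The nonzero eigenvalues of $\hat q'\hat q'^\top-\hat q\hat q^\top$ are $\pm\rho$, so
$$\big(g(F)+g(F')\big)\rho^2\le\hat q'^\top A(F)\hat q'+\hat q^\top A(F')\hat q=\operatorname{tr}\big(H(\hat q'\hat q'^\top-\hat q\hat q^\top)\big)\le\rho\operatorname{osc}H.\qquad\blacksquare$$

By (5), the maximum minus the minimum of $\log(p(R;F)/p(R;F'))$ over $SO(3)$ equals $2d(F,F')$. This quantity is Hilbert's projective distance between the two densities. In particular, their ratio lies between $\exp(-2d)$ and $\exp(2d)$ everywhere.

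Next we remove the measured rotation. Let $G_k=\Omega_1\cdots\Omega_k$, with $G_0=I_3$, and define
$$A_k=A(F_kG_k^\top),\quad A_k^-=A(N_{k|k-1}\hat R_{k|k-1}G_k^\top),\quad M_k=A(Y_kG_k^\top).$$
Let $q_k,\hat q_k,q_k^m$ represent $R_kG_k^\top,\hat R_kG_k^\top,\hat R_k^mG_k^\top$. Right multiplication by $G_k^\top$ preserves $\rho$, $d$ and the symmetric polar factors. The signs can be chosen so that $|q_k-q_{k-1}|\le\sqrt2\eta_k$ and $|q_k^m-q_k|\le\sqrt2\nu_k$.

If $\alpha_1I_3\preceq Q_k\preceq\alpha_2I_3$, then (2) gives $f_{\alpha_2}(\bar N_{k-1})\preceq\bar N_{k|k-1}\preceq f_{\alpha_1}(\bar N_{k-1})$. Since $\hat R_{k|k-1}G_k^\top=\hat R_{k-1}G_{k-1}^\top$, Lemma III.1 yields
$$f_{\alpha_2}(A_{k-1})\preceq A_k^-\preceq f_{\alpha_1}(A_{k-1}),\qquad A_k=A_k^-+M_k-\mu_kI_4,\tag{7}$$
where $\mu_k=\lambda_{\min}(A_k^-+M_k)\ge0$. In particular, $A_k^-=f_{\sigma_k}(A_{k-1})$ when $Q_k=\sigma_kI_3$.

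The scalar $\mu_k$ measures the conflict between prediction and measurement. We write $\mu_{l,k}=\sum_{j=l+1}^k\mu_j$ and $\epsilon_{l,k}=\sum_{j=l+1}^k\epsilon_j$.

### B. Two properties of the propagation

It was observed in [1] that conflict lowers the posterior concentration. The first property bounds this loss by the accumulated conflict.

**Lemma III.2.** *Under Assumption 1, let $c_n=\big(1+\alpha_2\beta_2n(n-1)/2\big)^{-1}$. For $k=l+n$,*
$$f_{n\alpha_2}(A_l)\preceq A_k+\mu_{l,k}I_4,\tag{8}$$
$$c_n\sum_{j=l+1}^kM_j\preceq A_k+\mu_{l,k}I_4.\tag{9}$$

*Proof.* Both statements hold for $n=0$. If $0\preceq X\preceq A_k+\mu_{l,k}I_4$, then (1) and (7) give
$$f_{\alpha_2}(X)+M_{k+1}\preceq A_{k+1}^-+\mu_{l,k}I_4+M_{k+1}=A_{k+1}+\mu_{l,k+1}I_4.$$
Dropping $M_{k+1}\succeq0$ proves (8) by induction.

For (9), take $X=c_nS$ with $S=\sum_{j=l+1}^kM_j$. Since $\|S\|\le n\beta_2$, we have $f_{\alpha_2}(X)\succeq c_nS/(1+\alpha_2c_nn\beta_2)=c_{n+1}S$. Also $M_{k+1}\succeq c_{n+1}M_{k+1}$, which completes the induction. $\blacksquare$

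The second property is a contraction. Order-preserving maps that commute with the addition of constants are nonexpansive, an idea due to Crandall and Tartar [18]. Contraction in the matrix oscillation seminorm is studied in [19]. The following lemma gives a strict rate for the present map.

**Lemma III.3.** *Let $A,A'\succeq0$ be singular, and put $d=\operatorname{osc}(A-A')$ and $g=\lambda_2(A)$. For $\sigma>0$,*
$$\operatorname{osc}\big(f_\sigma(A)-f_\sigma(A')\big)\le\frac{d}{1+\sigma\max\{d/2,\ g-d\}}.\tag{10}$$

*Proof.* Let $a=\lambda_{\max}(A-A')$ and $b=\lambda_{\max}(A'-A)$, so that $a+b=d$. Testing on null vectors of $A'$ and $A$ shows that $a,b\ge0$. By (1),
$$-f_\sigma(b)I\preceq f_\sigma(A)-f_\sigma(A')\preceq f_\sigma(a)I.$$
By concavity, the oscillation is at most $f_\sigma(a)+f_\sigma(b)\le2f_\sigma(d/2)=d/(1+\sigma d/2)$.

It remains to prove the bound $\delta d$, where $\delta=1/(1+\sigma(g-d))$, in the case $d<g$. Let $H=A'-A$ and $t\in[0,1]$. By Weyl's inequalities, the two lowest eigenvalues of $A+tH$ differ by at least $g-d>0$. The lowest one, $\ell(t)$, is therefore smooth, and $\dot\ell=x^\top Hx$ for its unit eigenvector $x$. The path $X(t)=A+tH-\ell(t)I$ joins $A$ to $A'$, and
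$$\frac{d}{dt}f_\sigma(X)=DWD,\qquad D=(I+\sigma X)^{-1},\quad W=H-(x^\top Hx)I.$$

In an orthonormal basis beginning with $x$,
$$W=\begin{bmatrix}0&c^\top\\c&Z\end{bmatrix},\qquad D=\operatorname{diag}(1,\delta E),\qquad\|E\|\le1.$$
Let $\tilde E=\operatorname{diag}(1,E)$ and $J=\operatorname{diag}(-1,I)$. Then $DWD=\delta\tilde EW_\delta\tilde E$, where
$$W_\delta=\begin{bmatrix}0&c^\top\\c&\delta Z\end{bmatrix}=\frac{1+\delta}2W-\frac{1-\delta}2JWJ.$$
The last expression gives $\operatorname{osc}W_\delta\le\operatorname{osc}W=d$.

Since $W_\delta$ has a zero diagonal entry, $\lambda_{\min}(W_\delta)\le0\le\lambda_{\max}(W_\delta)$. Congruence by the contraction $\tilde E$ thus keeps the spectrum within $[\lambda_{\min}(W_\delta),\lambda_{\max}(W_\delta)]$. Hence $\operatorname{osc}(DWD)\le\delta d$, and integration over $t$ proves (10). $\blacksquare$

## IV. The Filter as a Globally Stable Observer

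The following theorem allows anisotropic process gains and places no restriction on the motion or on the size of the noise.

**Theorem IV.1.** *Let Assumption 1 hold.*

*(i) Under Assumption 2, put*
$$\gamma=\frac{\beta_1}{1+\alpha_2\beta_2L(L-1)/2},\qquad\lambda=(1+\alpha_1\gamma)^{-1/(2L)}.$$
*There is a constant $C$, depending only on $\alpha_1,\alpha_2,\beta_1,\beta_2,L$, such that for every $F_0$ and every $k\ge L$,*
$$e_k\le C\lambda^ke_0+C\sum_{j=1}^k\lambda^{k-j}\epsilon_j.\tag{11}$$
*If $L=1$, this holds for all $k\ge0$. If $g_0>0$, it holds for all $k\ge0$ with $C$ also depending on a lower bound for $g_0$.*

*(ii) Conversely, let the data be exact. Suppose there is $T$ such that the filter, started at any time $l$ with $\bar N_l=I_3$ and any $\hat R_l$, satisfies $e_{l+T}\le1/2$. Then Assumption 2 holds with $L=T$.*

*Proof.* (i) Let $u_k=(q_k^\top A_{k+1}^-q_k)^{1/2}$. This is a three-dimensional counterpart of the single-axis Lyapunov function in [1]. Since $A_{k+1}^-\hat q_k=0$ and $\|A_{k+1}^-\|\le1/\alpha_1$, we have $\alpha_1u_k^2\le e_k^2$.

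Put $C_1=\max\{\sqrt{2/\alpha_1},\sqrt{\beta_2}\}$. By (7) and $A_{k+1}^-\preceq A_k$,
$$u_k^2+\mu_k\le q_k^\top A_k^-q_k+q_k^\top M_kq_k\le\big(u_{k-1}+\sqrt{2/\alpha_1}\,\eta_k\big)^2+\beta_2\nu_k^2\le(u_{k-1}+C_1\epsilon_k)^2.$$
Induction with the triangle inequality in $\mathbb R^2$ gives
$$(u_k^2+\mu_{l,k})^{1/2}\le u_l+C_1\epsilon_{l,k}.\tag{12}$$

Let $l=k-L\ge0$, and let $p$ be a unit quaternion. Put $v=\operatorname{vec}(pq_k^{-1})$ and $v_j=\operatorname{vec}(p(q_j^m)^{-1})$. For $l<j\le k$, we have $|v-v_j|\le\sqrt2\epsilon_{l,k}$ and $p^\top M_jp=v_j^\top\bar N_j^mv_j$. Assumption 2, Minkowski's inequality and (9) give
$$\sqrt\gamma\,\rho(p,q_k)\le\Big(c_L\sum_{j=l+1}^kv^\top\bar N_j^mv\Big)^{1/2}\le(p^\top A_kp+\mu_{l,k})^{1/2}+\sqrt{2L\beta_2}\,\epsilon_{l,k}.\tag{13}$$
Take $p=\hat q_k$ and combine this with (12). With $C_2=C_1+\sqrt{2L\beta_2}$,
$$(u_k^2+\gamma e_k^2)^{1/2}\le u_{k-L}+C_2\epsilon_{k-L,k}.\tag{14}$$

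Because $e_k^2\ge\alpha_1u_k^2$, it follows that $u_k\le\lambda^L(u_{k-L}+C_2\epsilon_{k-L,k})$. Using (12) for $k<L$, induction yields
$$u_k\le\lambda^{-L}\Big(\lambda^ku_0+C_2\sum_{j=1}^k\lambda^{k-j}\epsilon_j\Big),\qquad k\ge0.$$
Substituting this bound for $u_{k-L}$ in (14), with $u_0\le e_0/\sqrt{\alpha_1}$, proves (11) for $k\ge L$. The case $k=0$ is trivial.

For the remaining indices, evaluate (8) at $\hat q_k$ and use $A_l\succeq g_l(I_4-\hat q_l\hat q_l^\top)$. For any $l\le k$ with $g_l>0$,
$$\rho(\hat q_k,\hat q_l)^2\le\big(1/g_l+(k-l)\alpha_2\big)\mu_{l,k}.\tag{15}$$
Since $e_k\le\rho(\hat q_k,\hat q_0)+e_0+\epsilon_{0,k}$, inequalities (12) and (15) with $l=0$ cover $k<L$.

(ii) With exact data, $q_j=q_j^m=q$ is constant. Fix a unit vector $x\in\mathbb R^3$, start from $\hat q_l=(0,x)q$, and let $k=l+T$. By (7), $A_k+\mu_{l,k}I_4\preceq A_l+\sum_{j=l+1}^kM_j$. Evaluation at $\hat q_l$ gives $\mu_{l,k}\le\sum_{j=l+1}^kx^\top\bar N_j^mx$.

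On the other hand, $\rho(\hat q_k,\hat q_l)\ge e_l-e_k\ge1/2$. Inequality (15) uses only Assumption 1, and it gives $\mu_{l,k}\ge1/(4+4T\alpha_2)$. As $x$ and $l$ are arbitrary, Assumption 2 follows. $\blacksquare$

In the setting of [1, Theorem V.1], inequality (11) is global exponential stability, including initial errors of $180^\circ$. The squared error decays with factor $(1+2\alpha_1\inf_kn_k)^{-1}$, which [1] obtained only for single-axis errors below $90^\circ$. No topological obstruction arises, because the map $F\mapsto\hat R$ is discontinuous where $g(F)=0$.

## V. Forgetting of the Initial Condition

Theorem IV.1 places two differently initialized filters within a noise-dependent distance of the truth. It does not show that they approach each other. In this section $F_k$ and $F_k'$ are two solutions of (2) with the same gains and data, and $d_k=d(F_k,F_k')$.

### A. Stability analysis for arbitrary data

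**Theorem V.1.** *Let $Q_k=\sigma_kI_3$ with $\sigma_k>0$. For all sequences $\Omega_k\in SO(3)$ and $Y_k\in\mathbb R^{3\times3}$, and all $F_0,F_0'$,*
$$d_k\le\frac{d_{k-1}}{1+\sigma_k\max\{d_{k-1}/2,\ g_{k-1}-d_{k-1}\}}\le\frac{d_{k-1}}{1+\sigma_kg_{k-1}/3}.\tag{16}$$
*Consequently, with $t_k=\sigma_1+\dots+\sigma_k$,*
$$d_k\le\frac{d_0}{1+t_kd_0/2}\le\frac2{t_k}.\tag{17}$$
*For every value of $d_0$, there are data and initial conditions for which the first inequality in (17) is an equality for all $k$.*

*Proof.* The matrix $M_k$ is common to both solutions. By (5) and (7),
$$d_k=\operatorname{osc}\big(f_{\sigma_k}(A_{k-1})-f_{\sigma_k}(A_{k-1}')\big).$$
Lemma III.3 gives the first inequality in (16). The second follows from $\max\{d/2,g-d\}\ge\frac23(d/2)+\frac13(g-d)=g/3$.

In particular, $d_k\le f_{\sigma_k/2}(d_{k-1})$, and composing these increasing maps gives (17). For equality, take $Y_k=0$, $A_0=\operatorname{diag}(0,0,a,a)$ and $A_0'=\operatorname{diag}(a,a,0,0)$. Then $d_0=2a$ and $d_k=2f_{t_k}(a)$. $\blacksquare$

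The theorem needs no excitation, noise model or bound on the initial confidence. Whenever $t_k\to\infty$, the ratio of the two posterior densities tends to one uniformly on $SO(3)$. By (6), the attitude estimates satisfy $\rho(\hat R_k,\hat R_k')\le d_k/g_k$. Some dependence on $g_k$ is unavoidable, since the mode is not unique when $g_k=0$.

### B. Convergence rate analysis

By (16), forgetting is exponential when $g_k$ is not too small on average. Conflicting measurements can reduce $g_k$ to zero. The next theorem identifies gains for which they cannot keep it there.

**Theorem V.2.** *Let $n_{k,1}\ge n_{k,2}\ge n_{k,3}$ denote the eigenvalues of $N_k^m$.*

*(i) Let $Q_k=\sigma_kI_3$ with $\sigma_k\ge\alpha_1>0$, and suppose that*
$$n_{k,1}\le n_{k,2}+n_{k,3}\qquad\text{for all }k.\tag{18}$$
*Suppose also that any $L$ consecutive steps include one with $n_{k,2}\ge\beta>0$. Then, for all $\Omega_k$ and $\hat R_k^m$, all initial conditions and all $k\ge1$,*
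$$d_k\le\min\Big\{d_0,\frac2{\alpha_1}\Big\}\Big(\frac45\Big)^{\lfloor(k-1)/T\rfloor},\qquad T=(L+1)\left\lceil\frac{6(1+\alpha_1\beta)}{(\alpha_1\beta)^2}\right\rceil.$$

*(ii) Let $n_1\ge n_2\ge|n_3|$ with $n_1>n_2+n_3$. Let $Q_k=\sigma I_3$, where $\sigma>0$ satisfies $2\sigma n_1(n_2+n_3)\le n_1-n_2-n_3$. There are data for which every $N_k^m$ has eigenvalues $n_1,n_2,n_3$, and initial conditions for which $d_k=1/(1+k\sigma)$.*

*Proof.* (i) By Lemma III.1, condition (18) says that $\operatorname{tr}M_j\le4\lambda_2(M_j)$. Since $A_j^-\succeq0$, we have $\mu_j+g_j=\lambda_2(A_j^-+M_j)\ge\lambda_2(M_j)$. Taking traces in (7) gives
$$\operatorname{tr}A_j\le\operatorname{tr}A_j^-+4g_j.$$
Let $\ell_j=\operatorname{tr}A_j-\operatorname{tr}A_{j+1}^-\ge0$. Summing over $l<j\le l+T$ and using $\operatorname{tr}A_{l+1}^-\le3/\alpha_1$, we obtain
$$4\sum_jg_j\ge\sum_j\ell_j-\frac3{\alpha_1}.\tag{19}$$

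If $n_{j,2}\ge\beta$, then
$$2\beta\le\operatorname{osc}M_j=\operatorname{osc}(A_j-A_j^-)\le\|A_j\|+\|A_{j-1}\|.$$
Hence $A_j$ or $A_{j-1}$ has an eigenvalue of at least $\beta$. The function $x-f_\sigma(x)$ increases in both $x$ and $\sigma$, so $\ell_{j-1}+\ell_j\ge\alpha_1\beta^2/(1+\alpha_1\beta)$.

Any $L+1$ consecutive indices contain such a pair $j-1,j$. The choice of $T$ thus gives $\sum_j\ell_j\ge6/\alpha_1$, and (19) gives $\sum_jg_j\ge3/(4\alpha_1)$. By (16),
$$d_{l+T+1}\le\frac{d_{l+1}}{1+\frac{\alpha_1}3\sum_jg_j}\le\frac45d_{l+1}.$$
The claim follows because $d_k$ is nonincreasing and $d_1\le\min\{d_0,2/\alpha_1\}$.

(ii) See Appendix A. $\blacksquare$

The isotropic measurement gains of [1, Theorem V.1] satisfy (18). With an isotropic process gain, that filter therefore forgets exponentially even when an adversary chooses every measurement.

For random noise, (18) is unnecessary. It is enough that the noise has some chance of being small. The next theorem allows the actual gains to depend on the noisy measurements.

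**Theorem V.3.** *Let $Q_k=\sigma_kI_3$. Suppose that Assumptions 1 and 2 hold on every sample path, with fixed constants, for nominal gains $N_k^\circ$ in place of $N_k^m$, where $\bar N_k^\circ\succeq0$. Let*
$$\zeta_k=\eta_k+d(Y_k,N_k^\circ R_k)$$
*be adapted to a filtration $(\mathcal F_k)$. Assume that for each $\varepsilon>0$ there is $p>0$ with $\mathbb P(\zeta_k\le\varepsilon\mid\mathcal F_{k-1})\ge p$ for all $k$. Then there are $C$ and $\lambda_*<1$ such that*
$$\mathbb E\Big[\sup_{F_0,F_0'}d_k\Big]\le C\lambda_*^k,\qquad k\ge1.$$
*The supremum also tends to zero exponentially almost surely.*

*Proof.* Define $\Phi_\sigma$ by $A(\Phi_\sigma(F))=f_\sigma(A(F))$. The filter then reads $F_k=\Phi_{\sigma_k}(F_{k-1})\Omega_k+Y_k$, and $d(\Phi_{\sigma_k}(F),0)\le1/\alpha_1$. This recursion is continuous in $F_0$, so the supremum is measurable.

Take $\gamma$ from Theorem IV.1 and an integer $T\ge\max\{L,8/(\alpha_1\gamma)\}$. Put $C_3=\max\{1,2/\alpha_1\}$ and $\varepsilon=\gamma/(4C_3T)$. Call the block $l<j\le l+T$ *quiet* if $\zeta_j\le\varepsilon$ throughout it.

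On such a block, run a reference filter from $F_l^\circ=0$ with the exact data $\Omega_j^\circ=R_{j-1}^\top R_j$ and $Y_j^\circ=N_j^\circ R_j$. In the frame of this filter the true quaternion $q$ is constant, and it is a null vector of every $A_j^\circ$ and $M_j^\circ$. Hence $\mu_j^\circ=0$, and (9) on the last $L$ steps gives $A_{l+T}^\circ\succeq\gamma(I_4-qq^\top)$. Thus $g(F_{l+T}^\circ)\ge\gamma$.

Let $\delta_j=d(F_j,F_j^\circ)$. Since $\|\Omega_j-\Omega_j^\circ\|=2\eta_j$, Lemma III.3 and the triangle inequality give $\delta_j\le f_{\alpha_1/2}(\delta_{j-1})+C_3\zeta_j$. The scalar function $f_{\alpha_1/2}$ is increasing and 1-Lipschitz, so
$$\delta_{l+T}\le\frac2{T\alpha_1}+C_3T\varepsilon\le\frac\gamma2.$$
By (6), $g_{l+T}\ge\gamma/2$ for every initialization. By (16), $d_{l+T+1}\le\kappa d_{l+T}$, where $\kappa=(1+\alpha_1\gamma/6)^{-1}$.

Divide time into consecutive blocks of length $T$. Each is quiet with conditional probability at least $p^T$, and $d_k$ never increases. Therefore
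$$\mathbb E\Big[\sup_{F_0,F_0'}d_{nT+1}\Big]\le\frac2{\alpha_1}\big(1-p^T(1-\kappa)\big)^n.$$
Markov's inequality and the Borel–Cantelli lemma give the almost sure statement. $\blacksquare$

For example, let finitely many bounded references $r_k^i$ be measured as $\tilde b_k^i=R_k^\top r_k^i+v_k^i$. Take $Y_k=\sum_ir_k^i(\tilde b_k^i)^\top$ and $N_k^\circ=\sum_ir_k^i(r_k^i)^\top$. The noise condition holds if $w_k$ and $v_k^i$ are independent centered Gaussians with bounded covariances, however large the bound.

Theorem V.1 also determines the exact convergence rate in the noise-free case.

**Proposition V.1.** *Let the data be exact, with $Q_k=\sigma I_3$ and $\bar N_k^m\succeq\beta I_3$, where $\sigma,\beta>0$. Let $g_*>0$ solve $g_*=f_\sigma(g_*)+\beta$. For every $F_0$,*
$$e_k\le\exp(4)\,(1+\sigma g_*)^{1-k}.$$
*If $\bar N_k^m=\beta I_3$, $\bar N_0=g_*I_3$ and $0<e_0<1$, then $e_k\ge c(1+\sigma g_*)^{-k}$ for some $c>0$.*

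*Proof.* Let $q$ be the constant true quaternion. The solution started from $A_0'=g_*(I_4-qq^\top)$ satisfies $A_k'q=0$ and $g(F_k')\ge g_*$, by induction in (7). Thus $e_k\le d_k/g_*$ by (6).

Apply (16) with the two solutions interchanged. As long as $d_k>0$, the sequence $x_k=1/d_k$ satisfies
$$x_k\ge x_{k-1}+\frac\sigma2,\qquad x_k-\frac1{g_*}\ge(1+\sigma g_*)\Big(x_{k-1}-\frac1{g_*}\Big).$$
For $k_0=\lceil4/(\sigma g_*)\rceil$, the first inequality gives $x_{k_0}\ge2/g_*$. The second then gives $e_k\le(1+\sigma g_*)^{k_0-k}$ for $k\ge k_0$. This bound is trivial for $k<k_0$. Finally, $(1+\sigma g_*)^{k_0-1}\le\exp(4)$.

For the lower bound, use an orthonormal basis that begins with $q$ and whose first two vectors span a plane containing $\hat q_0$. Then $M_k=\operatorname{diag}(0,\beta,\beta,\beta)$. By induction, $A_k=\operatorname{diag}(Z_k,a_kI_2)$, where $Z_k$ is singular and $0\preceq Z_k\preceq a_kI_2\preceq g_*I_2$.

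As $Z_k$ has rank at most one, $f_\sigma(Z_k)=Z_k/(1+\sigma\|Z_k\|)$. Its off-diagonal entry $z_k$ therefore satisfies $|z_k|\ge|z_0|(1+\sigma g_*)^{-k}$, with $z_0\ne0$. The claim follows from $|z_k|\le|A_kq|\le g_*e_k$. $\blacksquare$

The factor $(1+\sigma g_*)^{-1}$ is the pole of the corresponding scalar steady-state Kalman filter. For small $\sigma\beta$, the decay exponent per step is about $\sqrt{\sigma\beta}$, whereas [1, Theorem V.3] gives about $\sigma\beta/2$.

### C. Anisotropic process gains

The isotropy in Theorem V.1 cannot be removed.

**Proposition V.2.** *Let $Q_k=Q\succ0$ be constant and not a multiple of $I_3$. There are exact single-direction data and a constant $c>0$ such that solutions with arbitrarily small $d_0$ satisfy $d_k\ge c$ for all $k\ge1$.*

*Proof.* Choose the body frame so that $Q=\operatorname{diag}(\sigma',\sigma'',\sigma''')$ with $\sigma'<\sigma''$. Let $R_k=\Omega_k=I_3$ and $Y_k=N_k^m=\operatorname{diag}(0,0,1)$. Start both solutions with $\bar N_0=\operatorname{diag}(1,1,\tau_0)$, where $\tau_0>0$. Take $\hat R_0=I_3$ and $\hat R_0'=J=\operatorname{diag}(-1,-1,1)$.

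Since $Y_k=N_k^mJ$ and $JQJ=Q$, both attitude estimates stay fixed. Both solutions have $\bar N_k=\operatorname{diag}(a_k,b_k,\tau_k)$, where
$$a_k=f_{\sigma'}(a_{k-1})+1,\qquad b_k=f_{\sigma''}(b_{k-1})+1,\qquad\tau_k=f_{\sigma'''}(\tau_{k-1}).$$
From $F_k-F_k'=N_k(I_3-J)$ we get $d_k=2\max\{\tau_k,|a_k-b_k|\}$, so $d_0=2\tau_0$. Also $a_k\ge b_k\ge1$, and $f_{\sigma'}-f_{\sigma''}=(\sigma''-\sigma')f_{\sigma'}f_{\sigma''}$ is increasing. Hence $a_k-b_k\ge f_{\sigma'}(1)-f_{\sigma''}(1)>0$ for all $k\ge1$. $\blacksquare$

This example lacks excitation. With excitation and small noise, forgetting holds for every process gain allowed in [1, Theorem V.1].

**Theorem V.4.** *Under Assumptions 1 and 2 there are $\epsilon_*>0$, $C$ and $\lambda_*<1$, depending only on the constants in those assumptions, with the following property. If $\sup_k\epsilon_k\le\epsilon_*$, then for all $F_0,F_0'$ and $k\ge1$,*
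$$d_k+\rho(\hat R_k,\hat R_k')\le C\lambda_*^k.$$

*Proof.* See Appendix B. $\blacksquare$

## VI. Conclusion

Under bounded, persistently exciting gains, the fast MFD filters of [1] converge exponentially from every initial condition, with an error bound linear in the noise. The excitation condition is necessary for uniform convergence.

With an isotropic process gain, the filters also contract Hilbert's metric for every data sequence, at a sharp worst-case rate. Theorems V.2–V.4 give conditions for exponential forgetting under arbitrary, random and small noise, respectively. Forgetting with both an anisotropic process gain and large noise remains open under persistent excitation, and gyro bias is not treated here.

## Appendix A

This appendix proves Theorem V.2(ii). Let $m=n_2+n_3$ and $\Lambda=\operatorname{diag}(-m,\ n_1-n_2,\ n_1-n_3)$. Then $\operatorname{tr}\Lambda=2n_1-2m$, and the condition on $\sigma$ is equivalent to $f_\sigma(2n_1)\ge2m$.

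We construct singular $3\times3$ matrices $Z_k\succeq0$ with $\operatorname{tr}Z_k\ge2n_1$, starting from $Z_0=\operatorname{diag}(0,0,2n_1)$. Given $Z_{k-1}$, subadditivity yields $\operatorname{tr}f_\sigma(Z_{k-1})\ge f_\sigma(2n_1)\ge2m$. Since $f_\sigma(Z_{k-1})$ is singular, its largest eigenvalue is at least $m$.

Consider the continuous function
$$O\mapsto\lambda_{\min}\big(f_\sigma(Z_{k-1})+O\Lambda O^\top\big),\qquad O\in SO(3).$$
It is nonpositive when the first column of $O$ is a null vector of $Z_{k-1}$. It is nonnegative when that column is an eigenvector for the largest eigenvalue. As $SO(3)$ is connected, the function vanishes at some $O_k$. Set $Z_k=f_\sigma(Z_{k-1})+O_k\Lambda O_k^\top$. Its trace is at least $2m+\operatorname{tr}\Lambda=2n_1$, which completes the construction.

The matrix $M_k=\operatorname{diag}(0,O_k\Lambda O_k^\top)+mI_4$ has eigenvalues $0,\ n_2+n_3,\ n_1+n_3,\ n_1+n_2$. By Lemma III.1, it equals $A(Y_k)$ for some $Y_k$ with proper singular values $n_1,n_2,n_3$. With $\Omega_k=I_3$, both
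$$A_k=\operatorname{diag}(0,Z_k)\quad\text{and}\quad A_k'=\operatorname{diag}(f_{k\sigma}(1),Z_k)$$
solve the filter recursion with $\mu_k=m$. Hence $d_k=f_{k\sigma}(1)=1/(1+k\sigma)$. $\blacksquare$

## Appendix B

This appendix proves Theorem V.4. All constants depend only on those in Assumptions 1 and 2. Define the compact convex set
$$\mathcal K=\{N=N^\top:\ (\gamma/4)I_3\preceq\bar N\preceq(1/\alpha_1+\beta_2)I_3\}.$$

*1) All solutions approach $\mathcal K$.* In (13), choose $p\perp q_k$ in the span of the two lowest eigenvectors of $A_k$. Then $p^\top A_kp\le g_k$, and (12) gives
$$\sqrt{g_k}\ge\sqrt\gamma-e_{k-L}/\sqrt{\alpha_1}-C_2\epsilon_{k-L,k}.$$
Also $\|A_k\|\le1/\alpha_1+\beta_2$ for $k\ge1$.

Put $\tilde R_k=\hat R_kR_k^\top$ and $X_k=F_kR_k^\top=N_k\tilde R_k$. By (11), for every $\delta>0$ there are $k_*$ and $\epsilon_*>0$ such that every solution satisfies $N_k\in\mathcal K$ and $d(X_k,N_k)\le\delta$ for $k\ge k_*$.

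*2) Contraction near $\mathcal K$.* In these coordinates, (2) becomes
$$X_k=N_{k|k-1}\tilde R_{k-1}W_k+N_k^mE_k,\qquad B_k=\tilde R_{k-1}\tilde Q_k\tilde R_{k-1}^\top,$$
where $W_k=R_{k-1}\Omega_kR_k^\top$, $E_k=\hat R_k^mR_k^\top$ and $\tilde Q_k=R_{k-1}Q_kR_{k-1}^\top$. The rotations $W_k$ and $E_k$ are within $\rho$-distance $\epsilon_k$ of $I_3$. Wherever $g(X_{k-1})>0$, the new state is a smooth function of $(X_{k-1},\tilde Q_k,N_k^m,W_k,E_k)$.

Consider a solution that starts in $\mathcal K$, with $W_k=E_k=I_3$. It has $\tilde R_k=I_3$ and $\mu_k=0$. By Lemma III.2, it satisfies $\bar N_k\succeq\gamma'I_3$ throughout, where $\gamma'=f_{L\alpha_2}(\gamma/4)$.

Write a variation of $X_k$ about this solution as $S_k+N_k\xi_k^\wedge$, with $S_k$ symmetric. Put $z_k=\bar N_k\xi_k$ and $\Gamma_k=\bar N_{k|k-1}\bar N_{k-1}^{-1}$. Differentiate the recursion, using $\bar N_{k|k-1}=(\bar N_{k-1}^{-1}+B_k)^{-1}$ and $N\xi^\wedge+\xi^\wedge N=(\bar N\xi)^\wedge$. The skew and symmetric parts give
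$$z_k=\Gamma_kz_{k-1},\qquad\bar S_k=\Gamma_k\bar S_{k-1}\Gamma_k^\top+O(|z_{k-1}|),$$
with a uniform constant in the last term. Since $\bar N_k\succeq\bar N_{k|k-1}$,
$$\Gamma_k^\top\bar N_k^{-1}\Gamma_k\preceq\bar N_{k-1}^{-1}\bar N_{k|k-1}\bar N_{k-1}^{-1}\preceq(1+\alpha_1\gamma')^{-1}\bar N_{k-1}^{-1}.$$
Products of the $\Gamma_k$ therefore decay exponentially and uniformly, and so do the solutions of this triangular system. Hence there is $T$ such that the derivative of the noise-free $T$-step map has norm at most $1/4$ on $\mathcal K$, in the norm defining $d$.

The admissible gain sequences of length $T$ form a compact set. By uniform continuity, for sufficiently small $\delta$ and $\epsilon_*$, the derivative of the noisy $T$-step map has norm at most $1/2$ on the $\delta$-neighborhood of $\mathcal K$. This neighborhood is convex.

*3) Conclusion.* Steps 1 and 2 give $d_{k+T}\le d_k/2$ for $k\ge k_*$. For every $k\ge1$ we also have $d_k=\operatorname{osc}(A_k^--A_k'^-)\le2/\alpha_1$. Thus $d_k$ decays exponentially. Since $g_k\ge\gamma/4$ for $k\ge k_*$, inequality (6) gives the same decay for $\rho(\hat R_k,\hat R_k')$. $\blacksquare$
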